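# MOMENTUM AND THE PARITY OF DEPTH: EXACT EARLY STOPPING WINDOWS AT EVEN DEPTH, RECOVERY BEYOND $\ell_1$ AT ODD DEPTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study momentum gradient descent (MGD) on diagonal networks of depth $N\ge3$, with fixed step size and vanishing initialization. The effect of momentum turns out to depend on the parity of $N$. At even depth, for every design and arbitrarily underdamped dynamics, momentum only rescales time. The iterates visit an explicit sequence of sparse estimators and end at a minimum $\ell_1$-norm interpolator, and we determine both endpoints of every early stopping window. This requires an arbitrarily small random jitter of the momentum, which can be dropped when inertia is low. At odd depth, inertia can carry a weight through zero and change the estimator. For an open family of Gaussian regression models with nearly collinear features, MGD at odd depth finds the oracle least-squares estimator from $O(\log p)$ samples. On the same models, MGD with one more layer, small-step gradient descent and the Lasso all fail with $p/2$ samples, whatever the stopping time or penalty.

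## 1 INTRODUCTION

Diagonal linear networks are the standard model of sparsity that arises from training alone. Gradient flow from a small initialization approaches a minimum $\ell_1$-norm interpolator (Woodworth et al., 2020). On the way it jumps between saddles (Pesme & Flammarion, 2023), following the inverse scale space path of Burger et al. (2013). Zhao et al. (2026) extend this description of gradient flow to deep networks. For gradient descent (GD) on incoherent designs, Li et al. (2021) bound a window of stopping times that give optimal recovery.

Momentum breaks the conservation laws behind these results. At depth two, Papazov et al. (2024) describe the limit of the momentum flow through a trajectory-dependent quantity, and control that quantity when the inertia $\eta/(1-\mu)^2$ is small. Lyu et al. (2025) also treat depth two, and Wang et al. (2023) study the effect of depth on MGD. The closest work is Anonymous (2026), which bounds the early stopping window for $N>2$ and finds that momentum moves it earlier. It analyzes a one-step surrogate of MGD, assumes incoherence, and takes $\eta\lesssim\alpha^N(1-\mu)^3$ for initialization scale $\alpha$. Inertia is negligible in that regime, so the following question remains.

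> **In a deep diagonal network, does momentum change what is learned, or only when it is learned?**

We answer it for the discrete algorithm itself, with $\eta$ and $\mu$ independent of $\alpha$.

- At even depth, and at every depth $N\ge3$ when inertia is low, momentum changes only the clock. We obtain the whole limiting path, with no assumption on the design (Theorem 1).
- At every depth $N\ge3$, the iterates remain sparse on generic designs (Theorem 2).
- At odd depth, momentum can change the estimator, and can lower the sample complexity from $\Omega(p)$ to $O(\log p)$ (Theorem 3).

## 2 PRELIMINARIES

**High-dimensional Regression.** Let $X\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n\setminus\{0\}$. We assume $\operatorname{rank}X=n$. This loses nothing, since one can project $y$ onto the range of $X$. Put $A=n^{-1/2}[X,-X]$, with columns $a_1,\dots,a_{2p}$, and $b=n^{-1/2}y$.

**Diagonal Linear Network.** The weights are $w=(u,v)\in\mathbb R^{2p}$ and the predictor is $\theta=u^N-v^N$. Powers act entrywise. We write
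$$x=w^N,\qquad r=b-Ax,\qquad g=A^\top r,\qquad L(w)=\tfrac12\|r\|^2 .$$

**Momentum Gradient Descent.** Starting from $w_0=\alpha\mathbf 1$ and $h_0=0$,
$$h_{k+1}=\mu_kh_k+\eta N\,g_k\odot w_k^{N-1},\qquad w_{k+1}=w_k+h_{k+1}.\tag{MGD}$$
Here $\mu_k=\mu+\kappa\mu(1-\mu)U_k$, where $\mu\in[0,1)$, $\kappa\in[0,\frac12]$, and the $U_k$ are independent and uniform on $[-1,1]$. Ordinary MGD is the case $\kappa=0$. If $\kappa\mu>0$ we call the momentum *jittered*.

**Notation.** The natural clock is $s=\varepsilon k$, where
$$\varepsilon=\frac{N(N-2)\,\eta\,\alpha^{N-2}}{1-\mu}.$$
Limits are taken as $\alpha\to0$ with everything else fixed. They hold in probability over the jitter, and are ordinary limits when $\kappa=0$.

Let $P=\{q:A^\top q\le\mathbf 1\}$, a bounded polytope, and let $D=\max_{q\in P}\|q\|$.

**Definition 1** (Inverse scale space path; Burger et al., 2013). Set $s_0=0$ and $q(0)=0$. Given $q(s_\ell)\in P$, let
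$$I_\ell=\{i:a_i^\top q(s_\ell)=1\},\qquad \mathcal X_\ell=\arg\min\{\|b-Ax\|:x\ge0,\ \operatorname{supp}x\subseteq I_\ell\}.$$
Let $r^\ell$ be the common residual of these minimizers, and let $\Theta_\ell$ be the set of their predictors. Put $q(s)=q(s_\ell)+(s-s_\ell)r^\ell$ until the time $s_{\ell+1}$ at which this ray leaves $P$. If $r^\ell=0$, set $s_{\ell+1}=\infty$ and stop.

Optimality gives $a_i^\top r^\ell\le0$ on $I_\ell$, with equality on the support of every minimizer. Hence $s_{\ell+1}>s_\ell$, those supports lie in $I_{\ell+1}$, and $\langle b,r^\ell\rangle=\|r^\ell\|^2$. Some $i\in I_{\ell+1}$ has $a_i^\top r^\ell>0$, so the residual norm strictly decreases and the recursion terminates. By linear programming duality, the last $\Theta_\ell$ is the set of minimum $\ell_1$-norm interpolators.

## 3 MAIN RESULTS

### 3.1 Exact Early Stopping Windows

**Theorem 1.** *For every $X$, $y$ and $N\ge3$ there is $\eta_0>0$ with the following property. Assume that either*

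*(a) $\eta\le\eta_0(1-\mu)^2$, or*

*(b) $N$ is even, the momentum is jittered, and $\eta\le\eta_0(1-\mu)$.*

*Then for every $\ell$ and every closed interval $J\subset(s_\ell,s_{\ell+1})$, which may be unbounded for the last $\ell$,*
$$\sup_{k:\ \varepsilon k\in J}\operatorname{dist}(\theta_k,\Theta_\ell)\longrightarrow0 .$$
*Moreover, $\sup_k\|\theta_k\|_1\le2\|b\|D+1$ with probability tending to one.*

The proof is in Appendix B. In case (b), the inertia $\eta/(1-\mu)^2$ can be arbitrarily large, and weights may oscillate and change sign during each jump.

**Remark 1. (How depth and momentum affect the window.)** The window in which MGD outputs $\Theta_\ell$ has endpoints
$$K_{\rm low}\sim\frac{(1-\mu)\,s_\ell}{N(N-2)\eta\alpha^{N-2}},\qquad K_{\rm up}\sim\frac{(1-\mu)\,s_{\ell+1}}{N(N-2)\eta\alpha^{N-2}} .$$
Thus the shift and shrinkage found by Anonymous (2026) are both exactly a factor $1-\mu$. The ratio $K_{\rm up}/K_{\rm low}$ and the estimator depend on neither depth nor momentum. Statistical guarantees for the path of Definition 1, such as those of Osher et al. (2016), transfer to MGD.

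### 3.2 Sparsity at Every Depth

Call $X$ *generic* if, for every $q$, the columns $a_i$ with $a_i^\top q=1$ are linearly independent. This holds almost surely when $X$ has a density.

**Theorem 2.** *Let $X$ be generic, $N\ge3$, and the momentum jittered. There is $\eta_0=\eta_0(X,y,N)>0$ such that the following holds for $\eta\le\eta_0(1-\mu)$ and all $S,t>0$, with probability tending to one. Every $\theta_k$ with $\varepsilon k\le S$ is within $t$ of an $n$-sparse vector. All but a number of them bounded independently of $\alpha$ are within $t$ of the least-squares fit on some set of at most $n$ features.*

The proof is in Appendix C. So odd depth preserves sparsity. We show next that it can change which features are selected.

### 3.3 Recovery Beyond $\ell_1$ at Odd Depth

Nearly collinear features with opposite coefficients are a basic failure case for $\ell_1$ methods (Kelner et al., 2023). We model them as follows.

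Let $(W_1,\dots,W_\pi)$ be a centered Gaussian vector with nonsingular covariance. Let $Y=\sum_\ell\beta_\ell W_\ell+\xi$, where $\xi$ is independent centered Gaussian noise, possibly zero. Fix a nonempty set $\mathcal T\subset\{1,\dots,\pi\}$ of *twins*. Each twin $\ell$ has its own *partner* $\ell'<\ell$, with $\ell'\notin\mathcal T$. For small $\vartheta>0$ the features are
$$F_\ell=W_\ell\quad(\ell\notin\mathcal T),\qquad F_\ell=W_{\ell'}+\vartheta W_\ell\quad(\ell\in\mathcal T).$$
The remaining features $F_{\pi+1},\dots,F_p$ are standard Gaussians, independent of each other and of $(W,\xi)$. The rows of $(X,y)$ are $n$ independent copies of $(F,Y)$.

Then $Y=\langle F,\theta^*\rangle+\xi$ for a $\pi$-sparse $\theta^*$, with $\theta^*_\ell=\beta_\ell/\vartheta$ and $\theta^*_{\ell'}=\beta_{\ell'}-\beta_\ell/\vartheta$ on each pair. The excess risk is $\mathcal R(\theta)=\mathbb E\langle F,\theta-\theta^*\rangle^2$.

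Let $Y_\ell$ be the residual of $Y$ after regression on $W_1,\dots,W_\ell$. Put $Q_0=0$ and $Q_\ell=Q_{\ell-1}+t_\ell Y_{\ell-1}$. Here $t_\ell$ is chosen so that $\mathbb E W_\ell Q_\ell$ equals $0$ for twins and $1$ otherwise.

**Definition 2.** The model is *ordered* if, for every $\ell\le\pi$:

- (C1) $\mathbb EW_\ell Y_{\ell-1}>0$. If $\ell\notin\mathcal T$, then $|\mathbb EW_\ell Q_j|<1$ for $j<\ell$. If $\ell\in\mathcal T$, then $\mathbb EW_\ell Q_j<0$ for $\ell'\le j<\ell$.
- (C2) In the regression of $Y$ on $W_1,\dots,W_\ell$, deleting $W_\ell$ increases the error strictly less than deleting any other variable.

Condition (C1) fixes the order in which variables enter. Condition (C2) says that the newest variable matters least. Both are open conditions on the covariance of $(W,Y)$, and neither involves $\vartheta$. Section 4 gives examples with arbitrarily large $\pi$.

**Theorem 3.** *Fix an odd $N\ge3$ and an ordered model. There is $\lambda_0$ such that for every $\lambda\ge\lambda_0$ there are $c,C>0$, independent of $n,p,\vartheta$, with the following property. Suppose $C\log p\le n\le p/2$ and $\vartheta\le c$. With probability at least $1-1/p$ over the data, the following hold for all $\mu$ sufficiently close to $1$ and $\eta=\lambda(1-\mu)^2/\vartheta$.*

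*(i) Let $\hat\theta$ be the least-squares estimator on the true support. Depth-$N$ MGD, with or without jitter, satisfies*
$$\sup\Big\{\|\theta_k-\hat\theta\|:\ \sqrt C\,c/2\le\varepsilon k\le c\sqrt{n/\log p}\Big\}\longrightarrow0 .$$
*If $\xi=0$, then $\hat\theta=\theta^*$ and the upper limit on $k$ can be removed.*

*(ii) Suppose also $\vartheta\le c/\sqrt p$. Jittered MGD at depth $N+1$, with the same $\eta$ and $\mu$, has $\inf_k\mathcal R(\theta_k)\ge c$ with probability tending to one. The same holds for every other run covered by Theorem 1, including small-step GD at any depth at least three. Every Lasso solution also has risk at least $c$.*

The proof is in Appendices D and E. The risk of $\hat\theta$ has the oracle order $\operatorname{Var}(\xi)\,\pi/n$, whatever the value of $\vartheta$.

**Remark 2. (Why parity matters.)** When a twin enters, it pushes its partner's weight toward zero. At even depth the partner's contribution $u^N$ cannot become negative. At odd depth, zero is only an inflection point of the loss. GD stalls there, while momentum passes through. MGD then follows the path of Definition 1 with its sign constraints removed. That rule is the greedy inverse scale space method of Moeller & Zhang (2016).

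**Remark 3. (No regularizer at odd depth.)** Take $\xi=0$ in Theorem 3. Multiplying $(X,y)$ by a small constant leaves the interpolators unchanged and is equivalent to reducing $\eta$. By Theorem 1(a), the same algorithm then selects an $\ell_1$ minimizer instead of $\theta^*$. Hence no function of $\theta$ alone singles out the interpolator selected by MGD.

## 4 WORKED EXAMPLES

These examples are computed exactly. No simulations are used.

### 4.1 Orthogonal Design

Let $X^\top X=nI$ and $z=X^\top y/n$. In Definition 1, feature $i$ enters at time $1/|z_i|$ with value $z_i$. Under Theorem 1, the oracle window for a support $S^*$ is
$$1/\min_{i\in S^*}|z_i|<\varepsilon k<1/\max_{i\notin S^*}|z_i| .$$

### 4.2 Collinear Pairs

Let $W_1,W_2$ have unit variance and correlation $-\frac12$. Let $2$ be the twin of $1$, and $Y=W_1+\frac18W_2+\xi$. Then
$$t_1=\tfrac{16}{15},\qquad \mathbb EW_2Q_1=-\tfrac25,\qquad \mathbb EW_2Y_1=\tfrac3{32},\qquad t_2=4t_1 .$$
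Deleting $W_2$ costs $\frac3{256}$ and deleting $W_1$ costs $\frac34$. So the model is ordered.

Now add any number of independent copies of this signal, with distinct amplitudes in $[1,2]$. All partners enter first, by decreasing amplitude. The twins follow in the same order. This model is also ordered.

### 4.3 Standardized Features

Let $W_1,W_2,W_3$ have unit variance, with $\mathbb EW_1W_3=-\frac12$ and the other correlations zero. Let $3$ be the twin of $2$, and $Y=2W_1+W_2+\frac18W_3+\xi$. Then $t_1=\frac{16}{31}$, $t_2=\frac{15}{31}$ and $\mathbb EW_3Q_2<0$, and the model is ordered.

The constants in Theorem 3 are locally uniform in the covariance. We may therefore change $\mathbb EW_2W_3$ to $-\vartheta/2$, which gives every feature variance one.

## 5 CONCLUSIONS AND FUTURE WORK

From a vanishing initialization, momentum at even depth $N\ge4$ rescales time and leaves the estimators unchanged. At odd depth it can remove the sign constraints behind the $\ell_1$ bias, and this can reduce the sample size exponentially. Two questions remain. One is whether Theorem 1(b) holds without jitter for almost every $\mu$. The other is which weights cross zero at odd depth on a general design.

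# Appendix

## A THREE LEMMAS ON MGD

In Appendices A–C, constants may depend on everything except $\alpha$. Put $\bar\mu=(1+\mu)/2$, so that $\mu/2\le\mu_k\le\bar\mu$. Define
$$E_k=L(w_k)+\frac{\bar\mu}{2\eta}\|h_k\|^2,\qquad q_k=\varepsilon\sum_{j<k}r_j,\qquad \zeta_k=(\alpha/w_k)^{N-2},\qquad \varphi_k=\eta N g_k\odot w_k^{N-2}.$$
The first lemma is the usual heavy-ball energy estimate (see Ochs et al., 2014).

**Lemma 1.** *For each $R$ there is $\eta_R>0$, independent of $\mu$, with the following property. Suppose $\eta\le\eta_R(1-\mu)$ and $\|x_k\|_1\le R$ for $k<K$. Then for $k<K$ we have $\|h_{k+1}\|\le1$, $\|\varphi_k\|_\infty\le\frac12$, and*
$$E_{k+1}\le E_k-\frac{1-\mu}{4\eta}\|h_{k+1}\|^2 .$$
*Consequently,*
$$\max_{k\le K}\|r_k\|\le\|b\|,\qquad\sum_{k\le K}\|h_k\|^2+\sum_{k<K}\|\nabla L(w_k)\|^2\le C.\tag1$$

*Proof.* Inductively $E_k\le E_0=\frac12\|b\|^2$, so $\|h_k\|^2\le2\eta\|b\|^2$. The first two bounds follow when $\eta_R$ is small.

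Let $\Lambda$ bound $\|\nabla^2L\|$ within distance one of $\{\|w^N\|_1\le R\}$. Since $\eta\nabla L(w_k)=\mu_kh_k-h_{k+1}$,
$$\eta L(w_{k+1})\le\eta L(w_k)+\tfrac{\bar\mu}2\|h_k\|^2-\big(1-\tfrac{\bar\mu}2-\tfrac{\eta\Lambda}2\big)\|h_{k+1}\|^2 .$$
Taking $\eta_R\le1/(2\Lambda)$ gives the energy inequality. Summing it and using the same formula for $\nabla L$ gives (1). □

For the rest of this appendix, fix one weight and drop its index. Put $c_0=(1-\mu)/(8N)$. Call the weight *slow* at time $k$ if $w_k\ne0$ and $|h_k|\le c_0|w_k|$. Define $\rho_0$ by
$$\rho_0^{N-2}=\frac{(1-\mu)^2}{32N^2\eta\,\|b\|\max_i\|a_i\|}.$$
Suppose the weight is slow at a time $k<K$ and $|w_k|\le\rho_0$. Then
$$|h_{k+1}/w_k|\le\bar\mu c_0+c_0(1-\mu)/4\le c_0(1-c_0).$$
Therefore:

> **(S)** A slow weight with $|w_k|\le\rho_0$ is slow at time $k+1$, and $w_{k+1}/w_k\in[1-c_0,1+c_0]$.

For $0<\rho\le\rho_0$, call the weight *$\rho$-tame* on a time interval if at each time in it the weight is slow or satisfies $|w_k|\ge\rho$. The next lemma shows that tame weights obey the conservation law of gradient flow, even when they change sign.

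**Lemma 2.** *Let $K$ be a stopping time as in Lemma 1, with $\varepsilon\sum_{k<K}\|r_k\|^2\le C$. Fix $\rho$. Let $k_0$ be a deterministic time, and work on the event $|h_{k_0}|\le C|w_{k_0}|^{N-1}$. Then*
$$\zeta_k+a^\top q_k=\zeta_{k_0}+a^\top q_{k_0}+o(1),$$
*uniformly over those $k\in[k_0,K]$ for which the weight is $\rho$-tame on $[k_0,k]$.*

*Proof.* All sums below run over such times. Put
$$\psi_k=\frac{h_k}{w_k^{N-1}},\qquad \tilde\psi_k=\frac{h_{k+1}}{w_k^{N-1}}=\mu_k\psi_k+\eta Ng_k .$$
If the weight is slow at time $k+1$, then $|\psi_{k+1}|\le e^{Nc_0}|\tilde\psi_k|$. Otherwise $|\psi_{k+1}|\le\rho^{1-N}|h_{k+1}|$. In both cases
$$|\psi_{k+1}|\le\bar\mu e^{Nc_0}|\psi_k|+C|g_k|+C|h_{k+1}| .$$
Since $\bar\mu e^{Nc_0}<1$, we get $\sup|\psi_k|\le C$ and $\sum\psi_k^2\le C/\varepsilon$.

Let $\Phi_k=\frac{w_k^{2-N}}{N-2}-\frac{\mu\psi_k}{1-\mu}$. Substitution gives
$$\Phi_{k+1}-\Phi_k+\frac{\eta Ng_k}{1-\mu}=e_k-\frac{(\mu_k-\mu)\psi_k}{1-\mu},\tag2$$
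where
$$e_k=\frac{w_{k+1}^{2-N}-w_k^{2-N}}{N-2}+\psi_{k+1}+\frac{\tilde\psi_k-\psi_{k+1}}{1-\mu}.$$

We claim that $|e_k|\le Ch_{k+1}^2/|w_{k+1}|^N$. If the weight is slow at time $k+1$, this is Taylor's formula in $h_{k+1}/w_{k+1}$. Otherwise $|w_{k+1}|\ge\rho$ and $|h_{k+1}|\ge c_0\rho$, and (S) forces $|w_k|\ge\rho$. Then $|e_k|$ is bounded above and $h_{k+1}^2/|w_{k+1}|^N$ is bounded below, which proves the claim.

Note that $h^2/|w|^N=\psi^2|w|^{N-2}$. Splitting according to whether $|w_{k+1}|\le\delta$ gives
$$\alpha^{N-2}\sum|e_k|\le C\delta^{N-2}+C\alpha^{N-2}\delta^{-N}.$$
This tends to zero if we let $\alpha\to0$ and then $\delta\to0$.

The sum $\alpha^{N-2}\sum(\mu_k-\mu)\psi_k$, stopped at $K$ or when tameness first fails, is a martingale with variance $O(\varepsilon)$. It tends to zero uniformly by Doob's inequality. Summing (2) and multiplying by $(N-2)\alpha^{N-2}$ proves the lemma. □

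Tameness fails only if a weight lands almost exactly at zero. Jitter makes this unlikely.

**Lemma 3.** *Let the momentum be jittered, and let $K$ be a stopping time as in Lemma 1. The probability that the weight is $\rho$-tame on $[0,K]$ tends to one as $\rho\to0$, uniformly in $\alpha$.*

*Proof.* We have
$$w_{k+1}=(1+\varphi_k)w_k+\mu_kh_k,\qquad h_{k+1}=\varphi_kw_k+\mu_kh_k .\tag3$$
An *excursion* is a maximal run of times up to $K$ at which the weight is not slow. If one starts at time $k+1$, then $|w_k|>\rho_0$ by (S). By (3), $|w_{k+1}|\ge\rho_0/4$, and so $|h_{k+1}|\ge c_0\rho_0/4$. By (1), the number of excursions is bounded. It suffices to treat one of them, conditionally on its start.

*The first $J$ steps.* Put $m_k=|w_k|+|h_k|$. The linear map (3) has bounded entries and determinant $\mu_k\ge\mu/2$. Hence $m_{k+1}\ge cm_k$ for some $c\in(0,1)$.

If $|h_k|\le|w_k|/4$, then $|w_{k+1}|\ge m_k/5$. Otherwise, given the past, $w_{k+1}$ is uniform on an interval of length at least a constant times $m_k$. In both cases the conditional probability of $|w_{k+1}|<\rho$ is at most $C\rho/m_k$. So the probability that $|w|<\rho$ during the first $J$ steps is at most $CJc^{-J}\rho$.

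*The length of an excursion.* During an excursion the ratio $z_k=w_k/h_k$ satisfies $|z_k|\le1/c_0$ and
$$z_{k+1}=1+\frac{z_k}{\mu_k+\varphi_kz_k}.$$
Let $\mu_-<\mu_+$ be the endpoints of the range of $\mu_k$. The maps $z\mapsto1+z/\mu_\pm$ are expanding and have different fixed points. So there is $j$ such that, from any $|z|\le1/c_0$, iterating one of them $j$ times gives $|z|>1+1/c_0$. By continuity there are $t,\rho_1>0$ such that the excursion ends within these $j$ steps if all the $\mu_k$ are within $t$ of that endpoint and all $|w_k|\le\rho_1$.

Cut the excursion into blocks of $j$ steps. Call a block *favourable* if its momenta satisfy the condition just stated. Given the past, each block is favourable with a fixed positive probability. A favourable block that does not end the excursion contains a time with $|w_k|>\rho_1$, and hence with $|h_k|>c_0\rho_1$. By (1), the number of such blocks is bounded. So the probability that the excursion lasts more than $J$ steps tends to zero as $J\to\infty$, uniformly in $\alpha$.

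Choose $J$ large and then $\rho$ small. □

## B THE PROOF OF THEOREM 1

Let $R=2\|b\|D+1$ and take $\eta_0\le\eta_R$. Let $K$ be the first $k$ with $\|x_k\|_1>R$ or $\varepsilon\sum_{j<k}\|r_j\|^2>R$.

In case (a), reduce $\eta_0$ so that $\rho_0\ge R^{1/N}$. By (S), all weights are slow and positive up to time $K$. In case (b), Lemma 3 applies and $N$ is even. In either case Lemma 2 gives, uniformly for $k\le K$,
$$x_k\ge0,\qquad\zeta_k\ge0,\qquad A^\top q_k=\mathbf 1-\zeta_k+o(1).\tag4$$

**Step 1: global bounds.** By (4), $q_k\in(1+o(1))P$. Also $\langle x_k,\zeta_k\rangle=\alpha^{N-2}\|w_k\|^2\to0$, so
$$\langle\mathbf 1,x_k\rangle=\langle Ax_k,q_k\rangle+o(1).\tag5$$
Next, $\|r_j\|^2=\langle b,r_j\rangle-\langle g_j,x_j\rangle$, and
$$\eta N\langle g_j,x_j\rangle=\langle h_{j+1},w_j\rangle-\mu\langle h_j,w_j\rangle-(\mu_j-\mu)\langle h_j,w_j\rangle .$$
With $w_{-1}=w_0$ we have
$$2\langle h_{j+1},w_j\rangle=\|w_{j+1}\|^2-\|w_j\|^2-\|h_{j+1}\|^2,\qquad2\langle h_j,w_j\rangle=\|w_j\|^2-\|w_{j-1}\|^2+\|h_j\|^2 .$$
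By (1), the first two terms have bounded partial sums. The third sums to a martingale of bounded variance. Therefore
$$\varepsilon\sum_{j<k}\|r_j\|^2=\langle b,q_k\rangle+o(1).\tag6$$
The right sides of (5) and (6) are at most $2\|b\|D+o(1)$. Hence $K=\infty$ with probability tending to one. This proves the bound on $\sup_k\|\theta_k\|_1$.

**Step 2: the dual path.** Let $q^\alpha(s)$ interpolate linearly between the values $q_k$ at $s=\varepsilon k$. On $(s_\ell,s_{\ell+1})$, let $x(s)$ be a fixed element of $\mathcal X_\ell$. We have $A^\top q(s)\le\mathbf 1$, with equality on the support of $x(s)$. For $k=\lfloor s/\varepsilon\rfloor$, (4) and (5) give
$$\frac{d}{ds}\frac{\|q^\alpha-q\|^2}{2}=\langle A(x(s)-x_k),q^\alpha-q\rangle\le\langle x(s),A^\top q^\alpha-\mathbf 1\rangle+\langle x_k,\mathbf 1-A^\top q^\alpha\rangle\le o(1).$$
So $q^\alpha\to q$ uniformly on bounded intervals.

**Step 3: the windows.** Take $s<s'$ in $(s_\ell,\min J)$. By (6) and Step 2, the average of $\|r_k\|^2$ over $\varepsilon k\in[s,s']$ tends to $\langle b,r^\ell\rangle=\|r^\ell\|^2$. By (1), the average of $\|h_k\|^2$ tends to zero. Since $E_k$ is nonincreasing,
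$$\|r_k\|\le\|r^\ell\|+o(1)\quad\text{whenever }\varepsilon k\ge s'.$$

Suppose $\ell$ is not last. Each $i\notin I_\ell$ has $1-a_i^\top q(s)$ bounded below on $J$. By (4), $x_{k,i}=O(\alpha^N)$ there. So every limit point of $x_k$ is feasible, and hence optimal, for the problem defining $\mathcal X_\ell$.

Suppose $\ell$ is last. Then $r_k\to0$, and (5) gives $\|x_k\|_1\le\max_{q\in P}\langle b,q\rangle+o(1)$. This maximum is the least $\ell_1$ norm of an interpolator. Compactness finishes both cases. □

## C THE PROOF OF THEOREM 2

Let $\mathcal C$ be the compact set of vectors $x$ that are supported on linearly independent columns and satisfy $\|Ax\|\le2\|b\|$. Put $R=1+\max_{\mathcal C}\|x\|_1$ and $\eta_0=\eta_R$. Let $K$ be the first time at which $\|x_k\|_1>R$ or $\varepsilon k\ge S$.

Up to time $K$ the vectors $q_k$ are bounded. Lemmas 2 and 3 give
$$x_{k,i}(1-a_i^\top q_k)=\alpha^{N-2}w_{k,i}^2+o(1)\to0 .$$
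By genericity, every limit point of $x_k$ lies in $\mathcal C$. Hence $\varepsilon K\ge S$ with probability tending to one, and the first claim follows.

By (1), $\|\nabla L(w_k)\|$ exceeds any fixed tolerance only a bounded number of times. A critical point of $L$ is the least-squares fit on its own support. Compactness gives the second claim. □

## D CROSSING ZERO AT ODD DEPTH

Let $\mathbf W_\ell\in\mathbb R^n$ be the vector of samples of $W_\ell$, divided by $\sqrt n$. Choose a compact neighborhood $\mathcal G$ of the covariance of $(W,Y)$ on which Definition 2 holds and the $W$-block is nonsingular. Assume that the Gram matrix of $(\mathbf W_1,\dots,\mathbf W_\pi,b)$ lies in $\mathcal G$. Constants in this appendix are uniform over $\mathcal G$ and over small $\vartheta$.

**The greedy path.** We now redefine $r^\ell$, $s_\ell$ and $q(s)$. Let $x^\ell$ be the unconstrained least-squares fit of $b$ on $a_1,\dots,a_\ell$. Let $r^\ell$ be its residual and $L_\ell=\frac12\|r^\ell\|^2$. These columns span the same space as $\mathbf W_1,\dots,\mathbf W_\ell$.

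Put $s_\ell=t_1+\dots+t_\ell$, using the sample versions of the $t_j$. Let $q(0)=0$, with $q'=r^\ell$ on $(s_\ell,s_{\ell+1})$ and $s_{\pi+1}=\infty$. For small $\vartheta$, checking (C1) at the breakpoints shows that for $\ell\le\pi$,
$$|a_\ell^\top q(s)|<1\ \ (s<s_\ell),\qquad a_\ell^\top q(s)=1\ \ (s\ge s_\ell),\qquad a_\ell^\top r^{\ell-1}>0.\tag7$$

**Barriers.** Let $x$ be supported on $\{1,\dots,\ell\}$. Its *latent coordinates* are the coordinates of $Ax$ in the basis $\mathbf W_1,\dots,\mathbf W_\ell$. They equal $\vartheta x_j$ for a twin $j$, $x_{j'}+x_j$ for its partner, and $x_j$ otherwise.

All latent coordinates of $x^\ell$ are positive. The last one is positive by (C1). By (C2), no earlier one vanishes on the segment from $x^{\ell-1}$ to $x^\ell$.

For a twin $\ell$, put $c_*=\mathbf W_\ell^\top r^{\ell-1}>0$ and $m_*=x^{\ell-1}_{\ell'}>0$. Then
$$L-L_{\ell-1}=-\vartheta c_*x_\ell+\tfrac12\|A(x-x^{\ell-1})\|^2,\qquad|x_{\ell'}+x_\ell-m_*|\le C\|A(x-x^{\ell-1})\|.\tag8$$
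Let $M=2+\sup c_*m_*$, where the supremum is over twins and over $\mathcal G$.

Let $B_\ell$ be the least loss among $x$ supported on $\{1,\dots,\ell\}$ that have $x_i=0$ for some $i\le\ell$. For small $\vartheta$,
$$B_\ell=L_{\ell-1}\quad(\ell\notin\mathcal T),\qquad B_\ell\ge L_{\ell-1}-(M-1)\vartheta\quad(\ell\in\mathcal T).\tag9$$
To see this, consider the three possibilities for $i$.

- If $i=\ell$, the least loss is $L_{\ell-1}$.
- If $\ell$ is a twin and $i=\ell'$, then (8) gives $L-L_{\ell-1}\ge-\vartheta c_*m_*-C\vartheta^2$.
- For any other $i$, having $x_i=0$ and $L\le L_{\ell-1}$ would make one of the first $\ell-1$ latent coordinates $O(\vartheta)$. This contradicts (C2).

The next lemma shows that inertia takes the energy below the partner's barrier. Its proof uses the weak convergence method of Bornemann & Schütte (1997).

**Lemma 4.** *Let $N$ be odd and $\ell\in\mathcal T$, and restrict $L$ to the first $\ell$ weights. There is $\gamma_+>0$ such that, for every $\gamma_-\in(0,\gamma_+)$ and every sufficiently small $\delta>0$, there are $T,\vartheta_0>0$ with the following property. Let $\vartheta\le\vartheta_0$, let $\gamma(t)\in[\gamma_-,\gamma_+]$ be measurable, and suppose*
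$$\ddot w+\gamma\dot w=-\nabla L(w)/\vartheta .$$
*Put $H=\frac12\|\dot w\|^2+(L-L_{\ell-1})/\vartheta$. If $w_\ell(0)=\delta$, $\dot w_\ell(0)\ge0$ and $H(0)\le0$, then $H(T)<-M$.*

*Proof.* **Step 1: geometry.** Write $z=(w_{\ell'},w_\ell)$ and $f(z)=z_1^N+z_2^N$. Parametrize the curve $f=m_*$ by arc length $\sigma$, starting at $(m_*^{1/N},0)$ with $z_2$ increasing. Put $V=-c_*z_2^N$. Since $N$ is odd, $V$ decreases to $-\infty$ along the curve, with
$$G(\sigma):=-V'(\sigma)=\frac{c_*N(z_1z_2)^{N-1}}{(z_1^{2N-2}+z_2^{2N-2})^{1/2}}\ge0 .$$
The force $G$ vanishes only at $0$ and at the point $\sigma_*$ where $z_1=0$. Near $0$ it has order $\sigma^{N-1}$.

Choose $\sigma_1>\sigma_*$ with $V(\sigma_1)=-M-2$. Choose $\gamma_+$ so that, throughout $\mathcal G$,
$$\gamma_+\sigma_1\sqrt{2M+4}\le\tfrac12|V(\sigma_*/2)|.\tag{10}$$
Put $\sigma_2=\sigma_1+(M+1)/\gamma_-$.

**Step 2: a limiting equation.** Suppose the claim fails for some small $\delta$. Then there is a sequence of solutions with $\vartheta\to0$, $T\to\infty$ and $H(T)\ge-M$. We may assume that their Gram matrices converge.

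Since $\dot H=-\gamma\|\dot w\|^2$, we have $\int_0^T\|\dot w\|^2\le M/\gamma_-$. By (8), $z(0)$ is bounded, so $z$ is bounded on bounded time intervals. On such intervals, (8) and $H\le0$ give
$$\|\dot w\|=O(1),\qquad r-r^{\ell-1}=O(\sqrt\vartheta),\qquad f(z)-m_*=O(\sqrt\vartheta).$$

The pair satisfies
$$\ddot z+\gamma\dot z=\vartheta^{-1}g_{\ell'}\nabla f+(\mathbf W_\ell^\top r)\nabla(z_2^N).$$
Let $\tau(z)$ be the unit tangent to the level curve of $f$. Put $\omega=\tau\cdot\dot z$, and let $\chi=\dot f/\|\nabla f\|$ be the normal velocity. Projecting on $\tau$ removes the singular term. Since $\dot\tau$ is normal,
$$\dot\omega+\gamma\omega=(\mathbf W_\ell^\top r)\,\tau\cdot\nabla(z_2^N)+k_1(z)\omega\chi+k_2(z)\chi^2$$
with smooth functions $k_1,k_2$.

Along a subsequence, $z$, $\omega$ and $H$ converge locally uniformly, while $\gamma$ and $\chi^2$ converge weak-$*$. Call the last limit $\nu$. Also $\chi\rightharpoonup0$, because $f(z)$ tends uniformly to a constant. By (8), the quantity $e=H-\omega^2/2-V$ is at least $\chi^2/2$. So the limit is defined for all $t\ge0$ and satisfies
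$$\dot\sigma=\omega,\qquad\dot\omega+\gamma\omega=G+k_2\nu,\qquad0\le\nu\le2e,\qquad\dot H\le-\gamma\omega^2,\qquad-M\le H\le0 .$$
It follows that $\dot e\le-k_2\nu\omega\le2|k_2|\,e\,|\dot\sigma|$.

**Step 3: the start.** Initially $\sigma\in[\delta,2\delta]$ and $e+\omega^2/2\le c_*\delta^N$. Before passing to the limit, $\chi(0)=O(\delta^{N/2})$, and the second component of the unit normal is $O(\delta^{N-1})$. So $\dot w_\ell(0)\ge0$ implies $\omega(0)\ge-C\delta^N$.

Suppose $\sigma$ has stayed in $[\delta/2,\sigma_2]$ and has total variation at most $\sigma_2+1$. Gronwall's inequality then gives
$$e+|k_2\nu|\le C\delta^N,\tag{11}$$
with $C$ independent of $\delta$. These two conditions remain valid throughout the motion described next.

On $[\delta/2,\sigma_*/2]$, (11) gives $\dot\omega+\gamma\omega\ge c\delta^{N-1}$ for small $\delta$. If $\omega(0)<0$, then $\omega$ reaches zero in time $O(\delta)$, while $\sigma$ retreats by $O(\delta^{N+1})$. After that, $\sigma$ increases and reaches $\sigma_*/2$ in finite time.

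**Step 4: the crossing.** While $\omega>0$, we have $\frac d{d\sigma}(\omega^2/2+V)=-\gamma\omega+k_2\nu$. Up to $\sigma_1$ we also have $\omega^2\le-2V\le2M+4$. By (10) and (11),
$$\omega^2/2\ge|V(\sigma)|-\tfrac12|V(\sigma_*/2)|-C\delta^N .$$
So $\omega$ is bounded below on $[\sigma_*/2,\sigma_1]$, and the motion passes $\sigma_*$ and reaches $\sigma_1$.

On $[\sigma_1,\sigma_2]$ we have $\omega^2/2=H-V-e\ge1$. The motion therefore reaches $\sigma_2$. On the way, $H$ drops by at least $\gamma_-(\sigma_2-\sigma_1)=M+1$. This contradicts $-M\le H\le0$. □

## E THE PROOF OF THEOREM 3

Choose $\lambda_0$ so that $3/(2\sqrt{\lambda_0})\le\gamma_+$ for every twin. Put $\gamma_-=1/(2\sqrt\lambda)$. Take $\delta,T,\vartheta_0$ from Lemma 4, with $\delta^N<\frac12\inf m_*$.

**Step 1: the data.** Let $S=c\sqrt{n/\log p}$. We choose $c\le\vartheta_0$ small and then $C$ large. In particular, we arrange $\sqrt C\,c/2>\sup_{\mathcal G}s_\pi$. Three events then hold together with probability at least $1-1/p$.

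First, the sample Gram matrix lies in $\mathcal G$. This fails with probability exponentially small in $n$.

Second, $|a_j^\top q(s)|\le\frac12$ for all irrelevant features $j$ and all $s\le S$. Given the samples of $(W,Y)$, this variable is Gaussian with variance $\|q(s)\|^2/n\le c^2\|b\|^2/\log p$. A union bound over the features and the times $s_1,\dots,s_\pi,S$ suffices.

Third, the irrelevant columns of $X$ have $n$-th singular value at least $c'\sqrt p$. This follows because an $m\times n$ standard Gaussian matrix has $\sigma_{\min}\ge\sqrt m-\sqrt n-t$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2012, Corollary 5.35).

Fix such data. In Steps 2–5, constants may again depend on everything except $\alpha$. Call weights other than $w_1,\dots,w_\pi$ *outside weights*.

The columns $a_1,\dots,a_\pi$ are independent. So there is $R$ such that $\|x\|_1\le R$ whenever $\|r\|\le\|b\|$ and the outside weights are at most one in size. Take $\mu$ so close to $1$ that $\eta\le\eta_R(1-\mu)$. By induction on $k$, Lemma 1 applies as long as the outside weights are at most one.

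**Step 2: the induction.** We prove the following for $\ell=0,\dots,\pi$. With probability tending to one, there is a time $k_\ell$ with $\varepsilon k_\ell\to s_\ell$ such that:

1. $q_k=q(\varepsilon k)+o(1)$ uniformly for $k\le k_\ell$;
2. all weights except the first $\ell$ are slow, positive and $O(\alpha)$ up to time $k_\ell$;
3. if $\ell\ge1$, then $E_{k_\ell}\le B_\ell-\Delta$ for some $\Delta>0$ independent of $\alpha$.

For $\ell=0$, take $k_0=0$. Assume the statement for $\ell-1$, and fix a small $\delta'<\min(\delta,\rho_0)/4$. Let $K$ be the first time after $k_{\ell-1}$ at which $w_\ell\ge\delta'$, or a weight of index above $\ell$ exceeds $\sqrt\alpha$, or $\varepsilon k\ge S$.

By (S), the weights of index at least $\ell$ are slow and positive up to time $K$. By Lemma 2 they satisfy
$$0\le\zeta_{k,i}=1-a_i^\top q_k+o(1).\tag{12}$$

If $\delta'$ is small, item 3 keeps $w_1,\dots,w_{\ell-1}$ bounded away from zero up to time $K$. The loss in the first $\ell$ weights has only two critical points with these weights nonzero, namely $x^{\ell-1}$ and $x^\ell$. We exclude the second by requiring $(2\delta')^N<x^\ell_\ell$.

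By (1) and compactness, for each $t>0$, all but a bounded number of the iterates in $[k_{\ell-1},K]$ satisfy $\|x_k-x^{\ell-1}\|+\|h_k\|\le t$. Hence, on this interval,
$$q_k=q(s_{\ell-1})+(\varepsilon k-s_{\ell-1})r^{\ell-1}+o(1).$$
Now (7) and (12) with $i=\ell$ give $\varepsilon K\le s_\ell+o(1)$. For $i>\ell$, (7), (12) and Step 1 bound $\zeta_{k,i}$ below, so these weights stay $O(\alpha)$. Therefore the stop at $K$ is caused by $w_\ell\ge\delta'$. Then $\zeta_{K,\ell}\to0$, which gives $\varepsilon K\to s_\ell$.

The interval $[k_{\ell-1},K]$ thus has diverging length, so $E_{K-1}\le L_{\ell-1}+o(1)$. At time $K$ we have $w_\ell\in[\delta',2\delta']$, so $\|\nabla L(w_K)\|$ is bounded below. Hence so is $\|h_K\|+\|h_{K+1}\|$. Lemma 1 gives
$$E_{K+1}\le L_{\ell-1}-\Delta'\tag{13}$$
for some $\Delta'>0$. If $\ell\notin\mathcal T$, then (9) completes the induction with $k_\ell=K+1$.

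**Step 3: a twin.** Let $\ell\in\mathcal T$. A bounded number of further steps preserves items 1 and 2, by (S). So it suffices to reach item 3 in a bounded number of steps.

Consider the compact set in the first $\ell$ weights where $L\le L_{\ell-1}-\Delta'/2$ and $w_\ell\le\delta$. On this set, (8) gives $x_\ell>0$ and $x_{\ell'}\ge m_*-\delta^N-O(\sqrt\vartheta)>0$. The other coordinates are nonzero by the proof of (9). The set does not contain $x^\ell$, whose last entry has order $1/\vartheta$. So it contains no critical point.

By (1) and (13), $w_\ell$ therefore exceeds $\delta$ after a bounded number of steps. At the first such time, its increment is positive and $E\le L_{\ell-1}$.

Put $d=\sqrt{\eta\vartheta}=\sqrt\lambda(1-\mu)$. Then (MGD) reads
$$\frac{h_{k+1}-h_k}{d^2}+\frac{1-\mu_k}{d}\cdot\frac{h_k}{d}=-\frac{\nabla L(w_k)}\vartheta,\qquad\frac{1-\mu_k}d\in[\gamma_-,\gamma_+].$$
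We claim that if $\mu$ is close to $1$ and $\alpha$ is small, then $E<L_{\ell-1}-M\vartheta$ after $\lceil T/d\rceil$ more steps, for all values of the jitter.

Otherwise, take counterexamples with $\mu\to1$ and with the weights of index above $\ell$ tending to zero. The positions, the velocities $h_k/d$ and the accelerations are uniformly bounded. Along a subsequence, the interpolated positions and velocities converge uniformly on $[0,T]$, and the friction converges weak-$*$. The limit satisfies the hypotheses of Lemma 4, and $(E-L_{\ell-1})/\vartheta$ converges to $H$. This gives $H(T)\ge-M$, a contradiction.

By (9), item 3 now holds with $\Delta=\vartheta$. The induction is complete.

**Step 4: the oracle window.** Repeat the argument of Step 2 after time $k_\pi$, with no entering weight. The only available critical point is $x^\pi$, so $q_k=q(\varepsilon k)+o(1)$. By (12), (7) and Step 1, the outside weights stay $O(\alpha)$ until $\varepsilon k=S$.

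For each $s>s_\pi$, monotonicity gives $E_k\le L_\pi+o(1)$ for $s\le\varepsilon k\le S$. So $x_k\to x^\pi$ uniformly on that range. The predictor of $x^\pi$ is $\hat\theta$, which proves the first claim of (i).

**Step 5: the noiseless case.** Let $\xi=0$, so that $b=Ax^\pi$. Put $k_*=\lceil s/\varepsilon\rceil$ with $s\in(s_\pi,S)$, and fix a small $t\in(0,\rho_0)$. Stop at the first $k\ge k_*$ at which an outside weight exceeds $t$ or $\varepsilon\sum_{k_*\le j<k}\|r_j\|^2>1$.

Up to that time, $r_k\to0$ uniformly. The first $\pi$ weights are bounded away from zero, and the outside weights are slow and positive. Apply Lemma 2 from time $k_*$ for the former and from time $0$ for the latter. It gives $A^\top q_k=\mathbf 1-\zeta_k+o(1)$, with $\zeta_{k,i}\to0$ for $i\le\pi$.

Hence $q_k\in(1+o(1))P$ and $\langle b,q_k\rangle=\langle\mathbf 1,x^\pi\rangle+o(1)$. The derivations of (5) and (6) still apply. They give
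$$\varepsilon\sum_{k_*\le j<k}\|r_j\|^2\to0,\qquad\langle x_k,\mathbf 1-A^\top q(s_\pi)\rangle=\langle\mathbf 1,x_k\rangle-\langle\mathbf 1,x^\pi\rangle+o(1)\to0 .$$
The vector $\mathbf 1-A^\top q(s_\pi)$ vanishes on the first $\pi$ coordinates and is positive elsewhere. So the outside weights tend to zero uniformly. With probability tending to one the process never stops, and $x_k\to x^\pi$ uniformly for $k\ge k_*$.

**Step 6: the lower bound.** Every $q\in P$ satisfies $\|X^\top q\|_2\le\sqrt{np}$. The third event of Step 1 then gives $D\le\sqrt n/c'$.

In every run covered by Theorem 1, with probability tending to one, all iterates satisfy $\|\theta\|_1\le C'\sqrt n$. Here $C'$ depends only on the model. These runs include jittered MGD at depth $N+1$, because $\eta/(1-\mu)\to0$ as $\mu\to1$. Lasso solutions satisfy the same bound, since their $\ell_1$ norm is at most that of the minimum-norm interpolator, which is at most $\|b\|D$.

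Fix a twin $\ell$. We have $\beta_\ell>0$, by the positivity of latent coordinates in Appendix D. The coefficient of $W_\ell$ in $\langle F,\theta\rangle$ is $\vartheta\theta_\ell$. If $\vartheta\le c/\sqrt p$ and $c$ is small, its size is at most $\beta_\ell/2$. Therefore
$$\mathcal R(\theta)\ge\lambda_{\min}(\operatorname{Cov}W)\,\beta_\ell^2/4,$$
which proves (ii). □

## F LIMITATION

All results concern the limit $\alpha\to0$ with tied weights and uniform initialization, and we give no rate in $\alpha$. Theorems 1(b) and 2 need jitter. Theorem 3 covers ordered models rather than all correlated designs. It takes inertia of order $1/\vartheta$, and it does not quantify how close $\mu$ must be to $1$. Its lower bound applies to the methods listed there, and not to algorithms designed to detect collinear features.
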